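# On The Exact Moment Conditions For Limit Theorems For Unbounded Functionals Of Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which unbounded functions $g$ obey the laws of large numbers for adaptive MCMC under the standard hypotheses: simultaneously geometrically ergodic kernels, Lipschitz dependence on a $d$-dimensional parameter, and adaptation steps of order $n^{-\alpha}$. The critical moment of an integrable $g$ is $1+d(1-\alpha)$ in general and $d(1-\alpha)$ for reversible kernels. We give tail conditions for the weak law, the strong law and, in a range of $\alpha$, the central limit theorem, and an explicit algorithm for which each condition is necessary. In particular, reversible algorithms with step size $1/n$ satisfy the strong law for every $g\in L^1(\pi)$ and, if the parameter converges, the central limit theorem for every $g\in L^2(\pi)$. No transition densities are needed, and $g$ need not be dominated by a drift function.

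## 1 Introduction

An ergodic Markov chain estimates the mean of every function that is integrable under its stationary distribution $\pi$. This paper asks how much of that guarantee survives when the kernel is tuned during the run.

Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be a jointly measurable family of $\pi$-invariant kernels on a space $\mathcal X$. An adaptive MCMC algorithm is a process $(X_n,\Gamma_n)$, with fixed starting values and adapted to a filtration $(\mathcal G_n)$, such that
$$P(X_{n+1}\in A\mid\mathcal G_n)=P_{\Gamma_n}(X_n,A).$$
The weak law (WLLN) and the strong law (SLLN) for $g$ say that $n^{-1}\sum_{i=1}^n g(X_i)\to\pi(g)$ in probability and almost surely, respectively. We start from two known results.

**Theorem 1.1** (Roberts and Rosenthal [9]). *Suppose that the kernels are simultaneously uniformly ergodic and that $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|_{TV}\to0$ in probability. Then the WLLN holds for bounded $g$.*

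**Theorem 1.2** (Yang [12]). *Under the same conditions, the WLLN can fail for $g\in L^1(\pi)$.*

Yang recovers the WLLN under summable adaptation. He also recovers it for compact continuous Metropolis–Hastings families whose proposal densities are bounded with respect to a finite measure $\lambda$, provided that $\lambda(|g|)<\infty$ as well.

The general theory [1, 2, 3, 7, 10] treats functions dominated by a power of a drift function. In the uniformly ergodic case this gives only bounded functions. Atchadé and Fort [2, Remark 2] pose the WLLN on all of $L^1(\pi)$ as an open problem under their rate condition. Recently Waagepetersen et al. [11] obtained a central limit theorem (CLT) on $L^2(\pi)$ for a class of algorithms that adapt increasingly rarely and satisfy a global minorization. Two questions remain.

**Question 1.** Under the usual hypotheses on the algorithm, exactly which tails of $g$ guarantee the limit theorems?

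**Question 2.** When does an algorithm that adapts at every step keep the laws of large numbers on all of $L^1(\pi)$, and the CLT on all of $L^2(\pi)$?

We now state the hypotheses. Let $\mathcal Y\subset\mathbb R^d$ be Borel, write $\|\cdot\|_q$ for the norm of $L^q(\pi)$, and write $|\mu|$ for the variation of a signed measure.

**(A) [Simultaneous Geometric Ergodicity]** There are a measurable $V:\mathcal X\to[1,\infty)$ and constants $M<\infty$, $0<\rho<1$ such that for all $\gamma,x,f$ and $k\ge0$,
$$P_\gamma V\le\rho V+M,\qquad |P^k_\gamma(x,\cdot)-\pi|(V)\le M\rho^kV(x),\qquad \|P_\gamma^kf-\pi(f)\|_2\le M\rho^k\|f\|_2 .$$

**(L) [Lipschitz Kernels]** There is $L\ge1$ such that for $W=1$ and for $W=V$,
$$|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)|(W)\le L|\gamma-\gamma'|\,W(x).$$

**(R$_\alpha$) [Adaptation Rate]** Here $0<\alpha\le1$, and $\sup_nE\,(n^\alpha|\Gamma_n-\Gamma_{n-1}|)^v<\infty$ for every $v\ge1$.

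Conditions (A) and (L) are essentially those of Andrieu and Moulines [1]. For $V\equiv1$ they are (A3) and (A8) of [7]. The third inequality of (A) follows from the second, after changing the constants, if $V\equiv1$ (by Riesz–Thorin interpolation) or if the kernels are reversible (by the spectral theorem, as in [8]). Yang's example has uncountably many kernels at a fixed distance from each other, so it does not satisfy (L).

We treat two cases together by setting
$$m=\begin{cases}d+1&\text{in the general case,}\\ d&\text{in the reversible case: all }P_\gamma\text{ are reversible and }d>1,\end{cases}\qquad\qquad p=m-\alpha d .$$
Our positive results use the dimension only through the following fact: an $\varepsilon$-separated subset of $B(\theta,R)=\{\gamma\in\mathcal Y:|\gamma-\theta|<R\}$ has at most $(1+2R/\varepsilon)^d$ points. In those results $d$ may therefore be replaced by any larger real number. This covers reversible kernels with a scalar parameter.

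Put $a(t)=\pi(|g|>t)$. For $g\in L^1(\pi)$, or $g\in L^2(\pi)$ for the CLT, the answer to Question 1 is as follows.

| Limit theorem | Condition | Label |
|---|---|---|
| WLLN | $t^pa(t)\to0$ | (T1) |
| SLLN | $\int_1^\infty (t^pa(t))^{1/m}\,dt/t<\infty$ | (T2) |
| CLT, when $2p<m$ and $\Gamma_n$ converges | $t^{2p}a(t)\to0$ | (T3) |

In the reversible case, $2p<m$ simply means $\alpha>1/2$.

Section 2 constructs an algorithm for which these conditions are necessary. Section 3 treats adaptation with no rate. Section 4 proves that the conditions are sufficient for every algorithm satisfying (A), (L) and (R$_\alpha$), and answers Question 2.

We use the Poisson equation decomposition of [1], and the classical devices of chaining and Marcinkiewicz interpolation. The new ingredient is a sharp bound, (4.1) below, on how much probability the adaptation can steer into a rare set.

## 2 A Counterexample

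**Theorem 2.1.** *Fix an integer $d$, one of the two cases, and $0<\alpha\le1$. There is an algorithm in that case with $\mathcal Y\subset\mathbb R^d$ compact, which satisfies (A) and (L) with $V\equiv1$, has $|\Gamma_n-\Gamma_{n-1}|\le Cn^{-\alpha}$ and $\Gamma_n\to0$, and has the following property. Every law on $[0,\infty)$ with finite mean is the law under $\pi$ of a function $g$ for which:*

*(i) the WLLN implies (T1);*

*(ii) the SLLN implies (T2);*

*(iii) convergence of $n^{-1/2}\sum_{i\le n}(g(X_i)-\pi(g))$ to a normal law implies (T3).*

As in [12], the parameter will follow the current state, and a match between the two will trigger a jump to where $g$ is large. Here this must be done in a Lipschitz way.

### 2.1 The Construction

Let $\mathcal X=(0,1]\times(\mathbb R/\mathbb Z)^d$, with points $x=(u,z)$, and let $\pi$ be uniform. Let $s(z,w)$ be twice the $\ell^\infty$ distance on the torus. For $t\le1$ the cube $\{z:s(z,w)<t\}$ has volume $t^d$.

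Put $e=m-d\in\{0,1\}$. For $\eta\le1/m$ an integer power of $2$, define
$$t(u)=(u/\eta^e)^{1/m},\qquad \psi_\eta(s,u)=\eta^{1-e}\,t(u)^{1-m}\,\mathbf 1\{s<t(u)\le1\}.$$
Since $du=m\eta^et^{m-1}dt$, we have
$$\int\psi_\eta(s,u)\,du=m\eta(1-s),\qquad \int\psi_\eta(s(z,w),u)\,dz=c_\eta(u):=(\eta t(u))^{1-e}\mathbf 1\{t(u)\le1\}. \tag{2.1}$$
Consequently the function
$$\bar\psi_\eta(s,u)=\psi_\eta(s,u)-m\eta(1-s)-c_\eta(u)+\frac{m\eta}{d+1}$$
is at least $-2$, and $\bar\psi_\eta(s(z,w),u)$ integrates to zero in each of $u$ and $z$.

Let $\mathcal Y$ consist of $0$ and the cubes $\eta[2,3]^d$. Set $P_0(x,\cdot)=\pi$. For $\gamma=\eta w$ with $w\in[2,3]^d$, let $P_\gamma((u,z),\cdot)$ have the density
$$(u',z')\mapsto1+\tfrac18\Big[\bar\psi_\eta(s(z,w),u')+(1-e)\,\bar\psi_\eta(s(z',w),u)\Big],$$
where $w$ is read modulo $1$.

Given a nonincreasing sequence $\delta_n\to0$ in $(0,1]$, let $\eta_n$ be the largest power of $2$ not exceeding $\delta_n/m$. Write $X_n=(U_n,Z_n)$. Set $\Gamma_{n-1}=\eta_nw$, where $w\in[2,3)^d$ equals $Z_{n-1}$ modulo $1$. Then $\Gamma_n\to0$ and $|\Gamma_n-\Gamma_{n-1}|\le3\sqrt d\,\delta_n$.

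**Lemma 2.1.** *These kernels are $\pi$-invariant, satisfy (A) and (L) with $V\equiv1$, and are reversible if $e=0$.*

*Proof.* The density is doubly stochastic, is at least $1/2$, and is symmetric if $e=0$. Only (L) remains to be checked.

By (2.1), each kernel in the cube of scale $\eta$ is within $C\eta$ of $\pi$ in total variation, uniformly in $x$. This cube is at distance at least $\eta/2$ from $0$ and from all smaller cubes. So it suffices to compare $\eta w$ and $\eta\tilde w$ in the same cube.

We have $|s(z,w)-s(z,\tilde w)|\le2|w-\tilde w|$ and $\int|\psi_\eta(s,u')-\psi_\eta(\tilde s,u')|\,du'=m\eta|s-\tilde s|$. Hence the first term in the bracket changes by at most $C\eta|w-\tilde w|$ in $L^1$.

The second term is present only if $e=0$. Two cubes of side $t$ centred at $w$ and $\tilde w$ have a symmetric difference of volume at most $2dt^{d-1}|w-\tilde w|$. Therefore
$$\int|\psi_\eta(s(z',w),u)-\psi_\eta(s(z',\tilde w),u)|\,dz'\le2d\eta|w-\tilde w| .$$
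The centring terms change by at most $2m\eta|w-\tilde w|$. This proves (L). □

**Lemma 2.2.** *The variables $U_1,U_2,\dots$ are independent. There are $c,C>0$ such that for $a\le1/4$,*
$$c\min\{\delta_n,(\delta_n^da)^{1/m}\}\le P(U_n\le a)\le Ca^{1/m}.$$

*Proof.* The adaptation makes $s(Z_{n-1},w)=0$. Given $\mathcal G_{n-1}$, the variable $U_n$ therefore has the nonrandom density $1+\bar\psi_{\eta_n}(0,\cdot)/8$, which gives independence. With $\eta=\eta_n$ and $t=\min\{1,t(a)\}$, integration gives
$$P(U_n\le a)=a+\frac{m\eta}8\Big[t-\frac{t^{d+1}}{d+1}-\frac{d}{d+1}\,a\Big].$$
Since $t\ge a^{1/m}\ge2a$, the bracket lies between $t/4$ and $t$. Finally, $\eta t=\min\{\eta,(\eta^da)^{1/m}\}$. □

### 2.2 The Proof Of Theorem 2.1

*Proof.* Take $\delta_n=n^{-\alpha}$. Let $g$ be a nonincreasing function of $u$ with the prescribed law, so that $P(g(X_n)>t)=P(U_n\le a(t))$. By Lemma 2.2, for all large $t$,
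$$\sum_{i\le n}P(g(X_i)>t)\ge c\min\{1,(n^pa(t))^{1/m}\}. \tag{2.2}$$

(i) Let $K=\pi(g)+1$. As $g\ge0$, the WLLN gives $P(\max_{i\le n}g(X_i)>Kn)\to0$. By independence, the left side of (2.2) with $t=Kn$ tends to zero. This gives (T1).

(ii) The SLLN gives $g(X_n)/n\to0$ almost surely. By the second Borel–Cantelli lemma, the nonincreasing sequence $y_n=\min\{\delta_n,(\delta_n^da(n))^{1/m}\}$ is summable. Thus $ny_n\to0$, and so $y_n=n^{-1}(n^pa(n))^{1/m}$ for large $n$. This gives (T2).

(iii) By Lemma 2.2, the variables $n^{-1/2}(g(X_i)-\pi(g))$ form an independent null array. If its row sums have a normal limit, then the probabilities that the entries exceed $1$ in modulus have row sums tending to zero [6, Theorem 5.15]. Apply (2.2) with $t=2\sqrt n$. □

**Remark:** If $p>1$, some integrable $g$ violates (T1). The adaptation decays polynomially and $V\equiv1$, so the question in [2, Remark 2] has a negative answer as posed.

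## 3 Diminishing Adaptation Without A Rate

**Theorem 3.1.** *Assume (A), (L) and $|\Gamma_n-\Gamma_{n-1}|\to0$ almost surely. Then the SLLN holds for every $g\in L^q(\pi)$ with $q>m$.*

We need four lemmas, three of which are used again in Section 4. Write $|f|_W=\sup|f|/W$. Constants $C$ in the lemmas do not depend on the times, sets, balls or functions involved. By (A), $\pi(V)<\infty$ and
$$E[V(X_n)\mid\mathcal G_l]\le\rho^{n-l}V(X_l)+C. \tag{3.1}$$
All suprema over balls below are of functions continuous in $\gamma$. They may be taken over a fixed countable dense subset of $\mathcal Y$, so they are jointly measurable in $x$ and the centre of the ball.

For a family $h=(h_\gamma)$ of functions on $\mathcal X$, put
$$[h]=\begin{cases}\sup_\gamma\|h_\gamma\|_1&\text{in the general case,}\\[2pt] \sup_\gamma\|h_\gamma\|_1+\sup_{\gamma\ne\gamma'}\|h_\gamma-h_{\gamma'}\|_1/|\gamma-\gamma'|&\text{in the reversible case.}\end{cases}$$
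Reversibility enters in the following way. The operator $P_\gamma-P_{\gamma'}$ is then self-adjoint, so (L), duality and interpolation give
$$\|(P_\gamma-P_{\gamma'})f\|_q\le L|\gamma-\gamma'|\,\|f\|_q,\qquad q=1,2. \tag{3.2}$$

**Lemma 3.1.** *Suppose $|h_\gamma(x)-h_{\gamma'}(x)|\le|\gamma-\gamma'|$ for all $x,\gamma,\gamma'$. Let $B=B(\theta,R)$ and $\operatorname{osc}_Bh=\sup_{\gamma,\gamma'\in B}|h_\gamma-h_{\gamma'}|$. Then for $t>0$,*
$$\pi(\operatorname{osc}_Bh>t)\le C[h]R^dt^{-m}.$$

*Proof.* We may assume $t<2R$.

In the general case, take a maximal $t/4$-separated subset of $B$. It has at most $(10R/t)^d$ points. If $\operatorname{osc}_Bh(x)>t$, then $|h_\gamma(x)|>t/4$ at one of these points. Markov's inequality and a union bound give the result.

In the reversible case, let $\varepsilon_j=2^{1-j}R$ and let $\mathcal N_j$ be a maximal $\varepsilon_j$-separated subset of $B$. Then $\mathcal N_0$ is a single point and $|\mathcal N_j|\le C2^{jd}$. Link each point of $\mathcal N_j$ to a point of $\mathcal N_{j-1}$ within distance $\varepsilon_{j-1}$.

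Let $J$ be the least index with $\varepsilon_J\le t/4$, and let $\Sigma$ be the sum of $|h_\gamma-h_{\gamma'}|$ over all links of levels $1,\dots,J$. Then $\operatorname{osc}_Bh\le t/2+2\Sigma$. Because $d>1$,
$$\pi(\Sigma)\le C[h]\sum_{j\le J}2^{jd}2^{-j}R\le C[h]R\,(R/t)^{d-1}.$$
Apply Markov's inequality to $\{\Sigma>t/4\}$. □

For $\theta\in\mathcal Y$, a radius $R$, an integer $r\ge1$ and bounded $f\ge0$, define
$$S_\theta f=\sup_{\gamma\in B(\theta,R)}P_\gamma f,\qquad Q_\theta f=S_\theta^rf-P_\theta^rf\ge0 .$$
Conditioning one step at a time gives
$$E\big[f(X_{k+r})\mathbf 1\{\Gamma_k,\dots,\Gamma_{k+r-1}\in B(\theta,R)\}\mid\mathcal G_k\big]\le(P_\theta^rf+Q_\theta f)(X_k). \tag{3.3}$$
This remains true when $\theta$ and $f$ are $\mathcal G_k$-measurable.

**Lemma 3.2.** *Let $q>m$ and $rR^{1/2}\le1$. For each of the norms $\|\cdot\|_q$, $|\cdot|_1$ and $|\cdot|_V$, we have $\|Q_\theta f\|\le CrR^{1/2}\|f\|$, with $C$ independent of $r$.*

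*Proof.* Let $Tf=S_\theta f-P_\theta f$. We first show that
$$\|Tf\|\le CR^{1/2}\|f\|. \tag{3.4}$$
For the two supremum norms this follows from (L).

For $L^q$, fix $m<q_0<q_1<q$. Apply Lemma 3.1 to $h_\gamma=P_\gamma\mathbf 1_A/L$, for which $[h]\le2\pi(A)$ by invariance and (3.2). This gives $\pi(T\mathbf 1_A>t)\le C\pi(A)R^dt^{-m}$. Since also $T\mathbf 1_A\le LR$,
$$\|T\mathbf 1_A\|_{q_0}^{q_0}\le C\pi(A)R^{d+q_0-m}\le C\pi(A)R^{q_0/2}.$$
So for $\kappa=CR^{1/2}$ we have both $T\mathbf 1_A\le\kappa$ and $\|T\mathbf 1_A\|_{q_0}\le\kappa\pi(A)^{1/q_0}$.

For $s>0$ we have $Tf\le\kappa s+\int_s^\infty T\mathbf 1_{\{f>t\}}dt$. The inequalities of Markov, Minkowski and Hölder give
$$\pi(Tf>2\kappa s)\le s^{-q_0}\Big(\int_s^\infty\pi(f>t)^{1/q_0}dt\Big)^{q_0}\le Cs^{-q_1}\int_s^\infty t^{q_1-1}\pi(f>t)\,dt .$$
Integrating against $s^{q-1}ds$ proves (3.4).

Next,
$$S_\theta^jf=P_\theta^jf+\sum_{i<j}P_\theta^{j-1-i}\,TS_\theta^if .$$
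The powers of $P_\theta$ are uniformly bounded in all three norms. Induction gives $\|S_\theta^jf\|\le C(1+CR^{1/2})^j\|f\|\le C'\|f\|$ for $j\le r$. The same identity with $j=r$ finishes the proof. □

**Lemma 3.3.** *For each $q_1>m$ there are $\delta>0$ and $\vartheta<1$ with the following property. If $|\Gamma_n-\Gamma_{n-1}|\le\delta$ for all $n$, then for $l\le n$,*
$$P(X_n\in A\mid\mathcal G_l)\le C\pi(A)^{1/q_1}+C\vartheta^{n-l}V(X_l).$$

*Proof.* Fix $q_0\in(m,q_1)$ and put $\zeta=1/q_0-1/q_1$. For an integer $r$ to be chosen, define $R$ and $\delta$ by $rR^{1/2}=\rho^r$ and $R=3r\delta$.

Enumerate a maximal $r\delta$-separated subset $\mathcal N$ of $\mathcal Y$, and let $\theta_k$ be its first point at distance less than $r\delta$ from $\Gamma_k$. The ball $B(\theta_k,R)$ contains $\Gamma_k,\dots,\Gamma_{k+r-1}$ and $\theta_{k+r}$. It contains at most $7^d$ points of $\mathcal N$.

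Given bounded nonnegative functions $(f_\theta)_{\theta\in\mathcal N}$, put
$$F_\theta=\sum_{\theta'\in\mathcal N\cap B(\theta,R)}f_{\theta'},\qquad f'_\theta=|P^r_\theta F_\theta-\pi(F_\theta)|+Q_\theta F_\theta .$$
By (3.3),
$$E[f_{\theta_{k+r}}(X_{k+r})\mid\mathcal G_k]\le\pi(F_{\theta_k})+f'_{\theta_k}(X_k).$$
By (A) and Lemma 3.2 there is $C_0\ge2$, independent of $r$, such that, with suprema over $\theta$ understood,
$$\pi(F)\le C_0\|f\|_{q_0},\qquad\|f'\|_{q_0}\le C_0\|f\|_{q_0},\qquad|f'|_V\le\lambda|f|_V,\quad\text{where }\lambda=C_0\rho^r .$$
Choose $r$ so that $\lambda\le C_0^{-1/\zeta}$. Starting from $f_\theta=\mathbf 1_A$ and iterating $j$ times gives
$$P(X_n\in A\mid\mathcal G_{n-jr})\le C_0^{j+1}\pi(A)^{1/q_0}+\lambda^jV(X_{n-jr}).$$

Take the largest $j\ge0$ with $jr\le n-l$ and $\lambda^j\ge\pi(A)$. The first term is then at most $C_0\pi(A)^{1/q_1}$. Put $\vartheta=\lambda^{1/r}\ge\rho$. By (3.1), the conditional expectation of the second term given $\mathcal G_l$ is at most $\vartheta^{n-l}V(X_l)+C\lambda^j$. By maximality of $j$, we have $\lambda^{j+1}\le\max\{\pi(A),\vartheta^{n-l}\}$. □

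For $0<\beta\le1$, let $\operatorname{Lip}_\beta(h)$ be the least $H$ such that $|h_\gamma|\le HV^\beta$ and $|h_\gamma-h_{\gamma'}|\le HV^\beta|\gamma-\gamma'|$ for all $\gamma,\gamma'$. Put $h^{(k)}_\gamma=P_\gamma^kh_\gamma-\pi(h_\gamma)$. For a bounded function $f$, the solution of the Poisson equation is $\hat f_\gamma=\sum_{k\ge0}f^{(k)}_\gamma$. The next lemma extends [1, Proposition 3] to the norms we need.

**Lemma 3.4.** *We have*
$$\operatorname{Lip}_\beta(h^{(k)})\le C(k+1)\rho^{\beta k}\operatorname{Lip}_\beta(h),\qquad[h^{(k)}]\le C(k+1)[h].$$
*Moreover, $\operatorname{Lip}_\beta(\hat f)\le C|f|_1$ and $[\hat f^{\,2}]\le C\pi(f^2)$. The constants may depend on $\beta$.*

*Proof.* Since $|\mu|(V^\beta)\le|\mu|(1)^{1-\beta}|\mu|(V)^\beta$, condition (L) and the second part of (A) hold with $V^\beta$ and $\rho^\beta$. Writing $\Pi f=\pi(f)$, we have
$$h^{(k)}_\gamma-h^{(k)}_{\gamma'}=(P^k_\gamma-\Pi)(h_\gamma-h_{\gamma'})+\sum_{i<k}(P_\gamma^i-\Pi)(P_\gamma-P_{\gamma'})(P_{\gamma'}^{k-1-i}-\Pi)h_{\gamma'} .$$
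Taking $V^\beta$-norms gives the first bound, and summing over $k$ gives the third. The second follows from $\|h^{(k)}_\gamma\|_1\le2\|h_\gamma\|_1$ and, in the reversible case, from the identity and (3.2).

Finally, $\|\hat f_\gamma\|_2\le C\|f\|_2$ by (A). In the reversible case, the identity and (3.2) also give $\|\hat f_\gamma-\hat f_{\gamma'}\|_2\le C|\gamma-\gamma'|\|f\|_2$. The last bound follows by Cauchy–Schwarz. □

Following [1], for bounded $f$ we write
$$f(X_i)-\pi(f)=\xi_i+\Delta_i+b_{i-1}-b_i, \tag{3.5}$$
where
$$b_i=E[\hat f_{\Gamma_i}(X_{i+1})\mid\mathcal G_i],\qquad\xi_i=\hat f_{\Gamma_{i-1}}(X_i)-b_{i-1},\qquad\Delta_i=\hat f_{\Gamma_i}(X_i)-\hat f_{\Gamma_{i-1}}(X_i).$$
The $\xi_i$ are martingale differences. By Lemma 3.4 with $\beta=1/4$ and (3.1), both $\xi_i$ and $b_i$ are bounded in $L^4$.

*Proof of Theorem 3.1.* First let $f$ be bounded. Then $n^{-1}\sum_{i\le n}\xi_i\to0$ and $b_n/n\to0$ almost surely. We have $P_\gamma V^{1/2}\le\rho^{1/2}V^{1/2}+M^{1/2}$, and $V^{1/2}(X_i)$ is bounded in $L^2$. The martingale strong law therefore gives $\limsup n^{-1}\sum_{i\le n}V^{1/2}(X_i)<\infty$. As $|\Delta_i|\le CV^{1/2}(X_i)|\Gamma_i-\Gamma_{i-1}|$, the SLLN holds for $f$.

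Now let $g\in L^q(\pi)$. We may assume $g\ge0$. Fix $q_1\in(m,q)$ with $\varepsilon:=q/q_1-1<1$, so that $a(t)^{1/q_1}\le Ct^{-1-\varepsilon}$. Take $\delta$ from Lemma 3.3.

Modify the algorithm by freezing the parameter just before its first increment larger than $\delta$ after time $l$. The modified algorithm coincides with the original one with probability tending to $1$ as $l\to\infty$. Restarting at time $l$, we may thus assume that all increments are at most $\delta$.

Lemma 3.3 and Borel–Cantelli show that $g(X_i)\le i/2$ eventually. Fix $K\ge1$. For $N$ a large power of $2$, let $f=(g\wedge N-K)^+$, and choose $\ell=O(\log N)$ with $\vartheta^\ell\le N^{-3}$. For $N\le i<2N$, Lemma 3.3 gives
$$E[f(X_i)\mid\mathcal G_{i-\ell}]\le CK^{-\varepsilon}+CN^{-2}V(X_{i-\ell}),\qquad Ef(X_i)^2\le CN^{1-\varepsilon}.$$
The sum of $N^{-2}V(X_{i-\ell})$ over all these $N$ and $i$ has finite mean.

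The variables $f(X_i)-E[f(X_i)\mid\mathcal G_{i-\ell}]$ are orthogonal at lags of at least $\ell$. Their sum over the block therefore has second moment $O(N^{2-\varepsilon}\log N)$, and is $o(N)$ almost surely. Adding the blocks gives
$$\limsup_n n^{-1}\sum_{i\le n}(g(X_i)-K)^+\le CK^{-\varepsilon}.$$
Apply the bounded case to $g\wedge K$ and let $K\to\infty$. □

**Remark:** For integer $d$, the theorem fails at $q=m$. In Section 2, take $\delta_n=1/\log\log n$ and $a(t)=t^{-m}(\log t)^{-3/2}$ for large $n$ and $t$. Then $g\in L^m(\pi)$, but Lemma 2.2 shows that $g(X_n)>n$ infinitely often.

## 4 The Limit Theorems Under A Polynomial Rate

Put $\omega_n(a)=(n^{-\alpha d}a)^{1/m}$.

**Theorem 4.1.** *Assume (A), (L) and (R$_\alpha$). There is $C$ such that for all $n\ge1$ and all measurable $A$,*
$$|P(X_n\in A)-\pi(A)|\le C\big(\omega_n(\pi(A))+n^{-2}\big). \tag{4.1}$$
*For $g\in L^1(\pi)$ the following hold.*

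*(i) (T1) implies the WLLN.*

*(ii) (T2) implies the SLLN.*

*(iii) Suppose that $2p<m$, that $g\in L^2(\pi)$ satisfies (T3), and that $\Gamma_n$ converges in probability to a constant $\gamma_*\in\mathcal Y$. Then*
$$n^{-1/2}\sum_{i=1}^n(g(X_i)-\pi(g))\Rightarrow N(0,\sigma^2(g)),\qquad\sigma^2(g)=\operatorname{Var}_\pi(g)+2\sum_{k\ge1}\operatorname{Cov}_\pi(g,P_{\gamma_*}^kg).$$

The proof has four steps.

**Step 1:** Bound the effect of one parameter update on a Lipschitz family that is small in $L^1(\pi)$. No logarithm may be lost, since (T1)–(T3) are exact.

**Step 2:** Deduce (4.1), and a version for functions depending on the parameter.

**Step 3:** Prove a maximal inequality for truncated functions.

**Step 4:** Truncate $g$ at height $n$ or $\sqrt n$.

### 4.1 Some Technical Results

**Lemma 4.1.** *There is $\beta\in(0,1)$ such that, whenever $\operatorname{Lip}_\beta(h)\le1$ and $[h]\le a$,*
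$$E|h_{\Gamma_n}(X_n)-h_{\Gamma_{n-1}}(X_n)|\le C(\omega_n(a)+n^{-2}).$$

*Proof.* Put
$$\iota=\min\{1,m-1\},\qquad\varepsilon=\min\{\iota/4,\alpha/128\},\qquad\beta=\varepsilon/(1+\varepsilon).$$
The left side is bounded by a constant, so we may take $n$ large. By increasing $a$, we may assume that $\omega:=\omega_n(a)\ge n^{-2}$. Write $\delta=n^{-\alpha}$.

The family $\phi_\gamma=h_\gamma/V^\beta$ is $1$-Lipschitz in $\gamma$, and $[\phi]\le a$. Let
$$\Lambda=|\phi_{\Gamma_n}(X_n)-\phi_{\Gamma_{n-1}}(X_n)|/\omega .$$
We will show that
$$P(\Lambda>s)\le Cs^{-1-2\varepsilon}\qquad(s\ge1). \tag{4.2}$$
This is enough. By Hölder's inequality, the left side of the lemma is at most $\omega\,(EV(X_n))^\beta(E\Lambda^{1+\varepsilon})^{1-\beta}\le C\omega$.

For $1\le k\le n/2$ and $R>0$, put
$$\theta=\Gamma_{n-k},\qquad B=B(\theta,R),\qquad A=\{\operatorname{osc}_B\phi>s\omega\},\qquad G=\{\Gamma_{n-k},\dots,\Gamma_n\in B\}.$$
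The set $A$ is determined by $\mathcal G_{n-k}$. On $G$, the inequality $\Lambda>s$ implies $X_n\in A$. By Lemma 3.1 and (R$_\alpha$), for every $v\ge1$,
$$\pi(A)\le C(R/\delta)^ds^{-m},\qquad P(G^c)\le C_v(k\delta/R)^v. \tag{4.3}$$
We consider three ranges of $s$.

*(1) $1\le s\le n^{\alpha/2}$.* Take $k=\lceil s^{\iota/(4d)}\rceil$ and $R=k^2\delta$. Then (4.3) gives $\pi(A)\le Cs^{-1-\iota/2}$ and $P(G^c)\le Cs^{-2}$. Telescoping $P_\theta^{n-i}\mathbf 1_A(X_i)$ over $n-k\le i\le n$, and using (L) and (A), we get
$$P(X_n\in A)\le E\,P_\theta^k(X_{n-k},A)+L\sum_{i=n-k}^{n-1}E|\Gamma_i-\theta|\le E\pi(A)+C\rho^k+Ck^2\delta .$$
Here $\rho^k\le Cs^{-2}$. Since $\delta\le s^{-2}$, we also have $k^2\delta\le4s^{-3/2}$. This proves (4.2) in the first range.

*(2) $n^{\alpha/2}<s\le n^4$.* Take
$$r=\lceil n^{\alpha\iota/(16d)}\rceil,\quad J=\lceil32/\alpha\rceil,\quad k=Jr,\quad R=kr\delta,\quad q=\frac m{1-\alpha/64}.$$
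Then (4.3) gives $P(G^c)\le Cn^{-8}$ and $\pi(A)\le b:=Cn^{\alpha\iota/8}s^{-m}$. Also $rR^{1/2}\le Cn^{-3\alpha/8}$.

Let $f_0=\mathbf 1_A$ and $f_{j+1}=Q_\theta f_j$. For large $n$, Lemma 3.2 gives
$$|f_j|_1\le n^{-j\alpha/4},\qquad\|f_j\|_q\le n^{-j\alpha/4}b^{1/q}.$$
For $0\le j\le J$, put
$$y_j=E\big[f_j(X_{n-jr})\mathbf 1\{\Gamma_i\in B\text{ for }n-k\le i<n-jr\}\big].$$
By (3.3) and (A), $y_j\le E\pi(f_j)+C\rho^r+y_{j+1}$ for $j<J$. Also $y_J\le n^{-8}$. Hence
$$P(\Lambda>s)\le P(G^c)+y_0\le C\big(b+n^{-\alpha/4}b^{1/q}+n^{-8}\big).$$
In this range, $b\le Cs^{\iota/4-m}\le Cs^{-1-\iota/2}$ and $n^{-8}\le s^{-2}$. For the middle term,
$$n^{-\alpha/4}b^{1/q}\le Cn^{-\alpha/8}s^{-m/q}\le Cs^{-\alpha/32-m/q}=Cs^{-1-\alpha/64}.$$
This proves (4.2) in the second range.

*(3) $s>n^4$.* Since $\Lambda\le n^2|\Gamma_n-\Gamma_{n-1}|$, we have $P(\Lambda>s)\le Cn^8s^{-4}\le Cs^{-2}$. □

From now on, $\beta$ is the exponent in Lemma 4.1.

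**Lemma 4.2.** *There is $\rho_1<1$ such that, whenever $\operatorname{Lip}_\beta(h)\le1$ and $[h]\le a$,*
$$E|h^{(k)}_{\Gamma_n}(X_n)-h^{(k)}_{\Gamma_{n-1}}(X_n)|\le C\rho_1^k(\omega_n(a)+n^{-2}), \tag{4.4}$$
$$\big|E[h_{\Gamma_{n-1}}(X_n)-\pi(h_{\Gamma_{n-1}})]\big|\le C(\omega_n(a)+n^{-2}). \tag{4.5}$$

*Proof.* Let $H_k=C(k+1)\rho^{\beta k}$ be the bound in Lemma 3.4. Applying Lemma 4.1 to $h^{(k)}/H_k$ bounds the left side of (4.4) by
$$C\big(H_k^{1-1/m}(k+1)^{1/m}\omega_n(a)+H_kn^{-2}\big).$$
As $m>1$, this proves (4.4).

Since $E\,h^{(k)}_{\Gamma_{i-1}}(X_i)=E\,h^{(k+1)}_{\Gamma_{i-1}}(X_{i-1})$, we have
$$E\,h^{(0)}_{\Gamma_{n-1}}(X_n)=h^{(n)}_{\Gamma_0}(X_0)+\sum_{k=1}^{n-1}E\big[h^{(k)}_{\Gamma_{n-k}}(X_{n-k})-h^{(k)}_{\Gamma_{n-k-1}}(X_{n-k})\big].$$
The first term is exponentially small in $n$. For the sum, use (4.4) and $n/(n-k)\le k+1$. □

Taking $h_\gamma=\mathbf 1_A$ in (4.5) proves (4.1). If $p>0$, then $\alpha d/m<1$, and therefore
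$$\sum_{i\le n+1}\omega_i(a)\le C(n^pa)^{1/m}. \tag{4.6}$$

**Lemma 4.3.** *Let $p>0$, $0\le f\le H$, $1\le l\le n$ and $0<\varepsilon\le1$. Then*
$$P\Big(\max_{l\le j\le n}\Big|\sum_{i=l}^j(f(X_i)-\pi(f))\Big|>\varepsilon H\Big)\le\frac C{\varepsilon^2}\Big[\frac{n\pi(f^2)}{H^2}+\int_0^1\big(n^p\pi(f>sH)\big)^{1/m}ds+\frac1l\Big].$$

*Proof.* By scaling, assume $H=1$. Put $D_i=\int_0^1\omega_i(\pi(f>t))\,dt+i^{-2}$. We claim that
$$E|\Delta_i|\le CD_i,\qquad E\,\hat f_{\Gamma_{i-1}}(X_i)^2\le C(\pi(f^2)+D_i). \tag{4.7}$$
The map $f\mapsto\hat f$ is linear, and $f=\int_0^1\mathbf 1_{\{f>t\}}dt$. The first claim thus follows from (4.4) for the indicators, summed over $k$ and integrated over $t$.

For the second claim, let $0\le\varphi\le K$. Lemma 3.4 gives $\operatorname{Lip}_\beta(\hat\varphi^2)\le2\operatorname{Lip}_{\beta/2}(\hat\varphi)^2\le CK^2$ and $[\hat\varphi^2]\le C\pi(\varphi^2)$. By (4.5),
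$$E\,\hat\varphi_{\Gamma_{i-1}}(X_i)^2\le C\big(\pi(\varphi^2)+K^2\omega_i(\pi(\varphi^2)/K^2)+K^2i^{-2}\big). \tag{4.8}$$
Let $a_*$ be the positive fixed point of $\omega_i$. Then $\omega_i(a)\le a$ for $a\ge a_*$, and $a\le\omega_i(a)$ for $a\le a_*$. Split $f$ at the level
$$\tau=\inf\{t\ge0:\pi(f>t)\le a_*\}.$$

If $\tau>0$, then $\pi((f\wedge\tau)^2)/\tau^2\ge\pi(f\ge\tau)\ge a_*$. So for $\varphi=f\wedge\tau$ and $K=\tau$, the right side of (4.8) is at most $C(\pi(f^2)+i^{-2})$.

For $\varphi=\mathbf 1_{\{f>t\}}$ with $t>\tau$ and $K=1$, it is at most $C(\omega_i(\pi(f>t))+i^{-2})$. By Jensen's inequality, $(f-\tau)^+=\int_\tau^1\mathbf 1_{\{f>t\}}dt$ therefore contributes at most $CD_i$. This proves (4.7).

Now sum (3.5). Both $E\xi_i^2$ and $Eb_{i-1}^2$ are at most $E\hat f_{\Gamma_{i-1}}(X_i)^2$. Use Doob's inequality for $\sum\xi_i$, Chebyshev's inequality and a union bound for $\max|b_i|$, and Markov's inequality for $\sum|\Delta_i|$. The probability in the lemma is at most
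$$C\varepsilon^{-2}\Big(n\pi(f^2)+\sum_{i=l}^{n+1}D_i\Big).$$
The result follows from (4.6). □

### 4.2 The Proof Of Theorem 4.1

*Proof.* The value $p=0$ occurs only in the reversible case with $\alpha=1$. In that case, lower $\alpha$ slightly so that $0<p<1/2$. Condition (R$_\alpha$) still holds. Moreover, (T1) and (T2) hold for all $g\in L^1(\pi)$, and (T3) holds for all $g\in L^2(\pi)$. We may therefore assume $p>0$. By (4.1) and (4.6),
$$P\Big(\max_{l\le i\le n}|g(X_i)|>H\Big)\le na(H)+C(n^pa(H))^{1/m}+C/l. \tag{4.9}$$
In (i) and (ii) we may also assume $g\ge0$.

(i) Use (4.9) and Lemma 4.3 with $H=n$ and $f=g\wedge n$. Integrability gives $na(n)\to0$, $\pi(f^2)/n\to0$ and $\pi(f)\to\pi(g)$.

By (T1), the quantity $(n^pa(sn))^{1/m}$ tends to zero for each $s>0$ and is at most $Cs^{-p/m}$. This bound is integrable on $(0,1)$ because $p<m$. The first $l-1$ summands do not affect the limit, so dominated convergence gives
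$$\limsup_nP\Big(\Big|n^{-1}\sum_{i\le n}g(X_i)-\pi(g)\Big|>2\varepsilon\Big)\le\frac C{\varepsilon^2l}.$$
Let $l\to\infty$.

(ii) Put $F(t)=(t^pa(t))^{1/m}$. By (T2) and $p>0$, we have $\int_0^\infty F(t)\,dt/t<\infty$. Also $F(t)\le2F(t')$ for $t/2\le t'\le t$. With $N$ running through the powers of $2$, it follows that
$$\sup_{s>0}\sum_NF(sN)<\infty .$$
Integrability of $g$ gives $\sum_NNa(N)<\infty$ and $\sum_N\pi((g\wedge N)^2)/N<\infty$.

Apply (4.9) and Lemma 4.3 with $l=H=N$, $n=2N$ and $f=g\wedge N$. The integral in the lemma is at most $C\int_0^1s^{-p/m}F(sN)\,ds$. Both bounds are thus summable over $N$. By Borel–Cantelli and $\pi(g\wedge N)\to\pi(g)$,
$$\max_{N\le j\le2N}\Big|\sum_{i=N}^j(g(X_i)-\pi(g))\Big|=o(N)\quad\text{almost surely.}$$
Adding the blocks proves the SLLN.

(iii) First let $f$ be bounded. The inequality $2p<m$ implies $\alpha>1/2$, so
$$\sum_{i\le n}E|\Delta_i|\le C\sum_{i\le n}i^{-\alpha}=o(\sqrt n).$$
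We have $E[\xi_{i+1}^2\mid\mathcal G_i]=v_{\Gamma_i}(X_i)$, where $v_\gamma=P_\gamma\hat f_\gamma^2-(P_\gamma\hat f_\gamma)^2$. By Lemma 3.4, $\operatorname{Lip}_{\beta'}(v)<\infty$ for every $\beta'\in(0,1]$. Hence $v_{\gamma_*}$ has all moments under $\pi$, and (i) applies to it. Also,
$$E|v_{\Gamma_i}(X_i)-v_{\gamma_*}(X_i)|\le CE\big[V^{1/2}(X_i)\min\{1,|\Gamma_i-\gamma_*|\}\big]\to0 .$$
So the averaged conditional variances converge in probability to $\pi(v_{\gamma_*})=\sigma^2(f)$. The $\xi_i$ are bounded in $L^4$. The martingale CLT [5, Corollary 3.1] and (3.5) now give the CLT for $f$.

For general $g$, let $g_K$ be either $(g-K)^+$ or $(-g-K)^+$. Use (4.9) and Lemma 4.3 with $H=\sqrt n$ and $f=g_K\wedge\sqrt n$. Square integrability gives $na(\sqrt n)\to0$ and $\sqrt n\,\pi(g_K-f)\to0$.

By (T3), $(n^pa(s\sqrt n))^{1/m}$ tends to zero and is at most $Cs^{-2p/m}$, which is integrable on $(0,1)$. Letting $n\to\infty$ and then $l\to\infty$, we obtain
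$$\limsup_nP\Big(\Big|n^{-1/2}\sum_{i\le n}(g_K(X_i)-\pi(g_K))\Big|>2\varepsilon\Big)\le C\varepsilon^{-2}\pi(g_K^2).$$
The right side tends to zero as $K\to\infty$. By (A), $\sigma^2$ is continuous on $L^2(\pi)$. The CLT for the bounded functions $(g\wedge K)\vee(-K)$ therefore passes to $g$. □

### 4.3 A Corollary

We can now answer Question 2.

**Corollary 4.4.** *Assume (A), (L) and (R$_\alpha$), with $d\ge1$ an integer. For the CLT, assume also that $\Gamma_n\to\gamma_*\in\mathcal Y$ in probability.*

*(a) Suppose the kernels are reversible. The WLLN holds on all of $L^1(\pi)$ if $\alpha\ge1-1/d$, and the SLLN does if $\alpha>1-1/d$. The CLT holds on all of $L^2(\pi)$ if $\alpha\ge1-1/d$ and $\alpha>1/2$.*

*(b) For arbitrary kernels and $\alpha=1$, the WLLN holds on all of $L^1(\pi)$ and the CLT holds on all of $L^2(\pi)$.*

*The ranges of $\alpha$ for the laws of large numbers cannot be enlarged. In (b), the SLLN can fail for an integrable function.*

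*Proof.* Every integrable function satisfies (T1) if $p\le1$, and (T2) if $p<1$. Every square integrable function satisfies (T3) if $p\le1$. For $d\ge2$, apply Theorem 4.1. For $d=1$, replace $d$ by a real number slightly larger than $1$ in (a), and by $2$ in (b).

Conversely, a function with $a(t)=t^{-1}(\log t)^{-2}$ for large $t$ is integrable. It violates (T1) if $p>1$. It violates (T2) if $p\ge1$, since $m\ge2$ in Section 2. Apply Theorem 2.1. □

**Remark:** The conditions are exact for the class of algorithms satisfying our hypotheses; a particular algorithm may need less. For nonreversible kernels with $\alpha<1$, the exact CLT condition in the range $1/2<\alpha\le(d+1)/(2d)$ is not determined here.

### 4.4 Applications

Consider the Adaptive Metropolis algorithm of Haario et al. [4], for a bounded target density on a compact set. Its Gaussian proposal has covariance $\Gamma_n$, a fixed multiple of the empirical covariance plus $\epsilon I$. Yang [12, Corollary 4.12] obtains the WLLN for this algorithm when $g$ is integrable under both $\pi$ and Lebesgue measure.

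**Corollary 4.5.** *This algorithm satisfies the SLLN for every $g\in L^1(\pi)$ and the CLT for every $g\in L^2(\pi)$.*

*Proof.* The eigenvalues of $\Gamma_n$ stay in a compact subinterval of $(0,\infty)$. For such covariances, (A) and (L) hold with $V\equiv1$ by [7, Lemma 14]. The kernels are reversible, and $|\Gamma_n-\Gamma_{n-1}|\le C/n$. Corollary 4.4(a) gives the SLLN. Applied to the first and second moments, the SLLN shows that $\Gamma_n$ converges to a constant. The CLT follows. □

The results also apply on unbounded spaces. Consider a stochastic approximation scheme
$$\Gamma_n=\Gamma_{n-1}+\delta_nH(\Gamma_{n-1},X_n),\qquad\delta_n=O(n^{-\alpha}),$$
with reversible kernels satisfying the drift, minorization and Lipschitz conditions (A1) and (A2) of [1]. Suppose that the parameter is kept in a compact set by discarding updates that leave it. Then (L) holds, and (A) holds by [1, Theorem 2].

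If $\sup_\gamma|H(\gamma,\cdot)|\le C_{\beta'}V^{\beta'}$ for every $\beta'>0$, then (3.1) gives (R$_\alpha$). This is the case when $H$ is bounded, and also when $H$ grows polynomially and $V$ exponentially. With step size $1/n$, every such scheme satisfies the SLLN on all of $L^1(\pi)$. If only one scalar is tuned, such as the proposal scale, the same holds for every $\alpha\in(0,1]$.
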